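# WHEN IS CERTIFICATION FREE? A STEIN PHENOMENON FOR CONDITIONAL INFERENCE IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression coefficients are often reported only after the same data pass a check. When the check is correlated with the estimates, the standard remedies enlarge the confidence region. We determine when this loss is avoidable, for Gaussian responses with an unrestricted mean and a known nonsingular covariance. A procedure is *free* if, conditional on reporting and at every mean, it has nominal coverage and no more expected volume than the ordinary confidence ellipsoid. Let $q$ be the rank of the covariance between the checked statistic and the estimates. A free, consistent adequacy certificate exists if and only if $q=0$ or $q\ge3$. The same holds for significance filters. The impossibility at ranks one and two covers all randomized rules and all confidence sets. For isotropic checks in fixed dimension, with margins $R$ and $\rho R$, level $\alpha$, and power tending to one as $R\to\infty$, the minimax volume ratio is $1+E^*/(2R^2)+o(R^{-2})$. We give $E^*$ and the optimal rule explicitly. At $\alpha=0.05$, such certificates are exactly free for all large $R$ once $\rho^{q-2}>2.61$.

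## 1 INTRODUCTION

A regional slope is a useful summary only if an affine description fits the region. CertifyPAR (Anonymous, 2026) therefore releases coefficients only after an equivalence test certifies a small departure from affinity. Under spherical Gaussian errors, a test based on residuals is independent of the estimates. The ordinary intervals then remain valid conditional on release, and certification costs no precision.

That argument is fragile. The same paper gives a heteroskedastic example in which a 95% interval covers with probability 86.91% after release, although its standard error is correct. Its significance-filtered controls miss at up to about seven times the nominal rate. It leaves heteroskedastic errors, and a comparison with data fission, open.

Both matters lead to one question: **if the check and the estimates are dependent, how much precision must the best procedure give up?** Splitting, fission, and carving suggest that some loss is inevitable, because information spent on the decision is unavailable for inference. We show that this is true when the dependence has rank one or two, and false in every higher rank.

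We prove three results for Gaussian responses with known covariance.

1. **The rules that need no correction.** The ordinary ellipsoid keeps conditional coverage at every mean and every noise scale exactly when the probability of reporting is superharmonic in the estimates (Theorem 1). With one or two coefficients, this forces independence.

2. **A rank dichotomy for all procedures.** At every sample size, free consistent certificates and free consistent significance filters exist exactly when the dependence has rank zero or at least three (Theorem 2). At ranks one and two, no randomization, recentering, or reshaping helps.

3. **The optimal price.** For isotropic checks with growing margins, we find the leading term of the minimax volume loss over all procedures, together with a rule that attains it (Theorem 3). In rank at least three, the loss is exactly zero for large margins beyond an explicit boundary.

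Section 6 applies these results to the heteroskedastic example and compares them with fission. The guarantees concern joint confidence regions, and the new rules are randomized.

## 2 RELATED WORK

**Checks that leave inference intact.** Anonymous (2026, Lemma 1) shows that residual-based reporting suffices under spherical errors. Sarfati & Vilfort (2026) obtain asymptotic independence by residualizing the estimator against the check. De Chaisemartin & D'Haultfœuille (2026) give conditions under which inference is asymptotically conservative after a true null is not rejected. We allow the check to have any mean and require coverage at all means.

**Paying for selection.** Fithian et al. (2014) and Tian & Taylor (2018) develop conditional inference with held-out data or added noise. Fission and thinning produce independent copies (Rasines & Young, 2023; Neufeld et al., 2024; Leiner et al., 2025), and Bakshi et al. (2026) randomize by the exponential mechanism. Neufeld et al. (2026) review the area. Kivaranovic & Leeb (2021) show that the standard conditional interval has infinite expected length after truncation to a bounded set. Kivaranovic & Leeb (2020) bound its length sharply under Gaussian randomization. These length results concern given rules, whereas we optimize the rule and the confidence set together.

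**Conditional properties of confidence sets.** A reporting rule is a nonnegative bet in the sense of Buehler (1959) and Robinson (1979). Their theory asks whether a given confidence set admits a biased bet, and Theorem 1 belongs to that tradition. Olshen (1973) shows that Scheffé's intervals can undercover after a significant $F$ test. Casella (1987) studies bets against recentered balls. Theorems 2 and 3 ask instead which bets admit *any* valid set of a given volume.

**Dimension thresholds.** Without selection, the usual ball is admissible in one and two dimensions (Joshi, 1969) and can be improved by recentering in higher dimensions (Hwang & Casella, 1982). Brown (1971) connects admissibility with recurrence, and Stein (1981) connects domination with superharmonicity. We borrow the limiting-prior method of Blyth (1951) and Joshi, the James–Stein shrinkage field, and the second-order minimax viewpoint of Levit (1980) and Bickel (1981). To our knowledge, the dichotomy for selection and the optimal price are new.

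## 3 PROBLEM SETTING

Let $Y\sim N(\mu,\Sigma)$, with $\mu\in\mathbb R^N$ unrestricted and $\Sigma\succ0$ known. The analyst requests $k$ linearly independent linear functionals of $\mu$, such as least-squares projection coefficients. After whitening, the target and its estimate are
$$\theta=B\mu,\qquad Z=BY\sim N(\theta,I_k).$$
Fix $\gamma\in(0,1)$. The *ordinary region* is the ball about $Z$ of radius $c$, where $c^2$ is the $1-\gamma$ quantile of $\chi^2_k$. Let $V$ be its volume. In the original units it is Scheffé's ellipsoid.

The check concerns a departure $Q\mu$, for a fixed matrix $Q\ne0$. A residual projector gives an adequacy check, and $Q=B$ gives a check on the coefficients themselves. Define
$$\Lambda=\operatorname{Cov}(QY,Z)=Q\Sigma B^{\mathsf T},\qquad q=\operatorname{rank}\Lambda .$$

**Procedures.** A procedure reports with probability $\varphi(Y)$, its *gate*. It then issues a jointly measurable, possibly randomized set $C\subseteq\mathbb R^k$. Write $\beta(\mu)=\mathbb E_\mu\varphi(Y)$. The procedure is *valid* if $\mathbb P_\mu(\theta\in C\mid\text{report})\ge1-\gamma$ for every $\mu$. Its *price* is
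$$\Pi=\sup_\mu\ \mathbb E_\mu(\operatorname{vol}C\mid\text{report})/V.$$
It is *free* if it is valid and $\Pi\le1$.

- A *consistent certificate* has $\inf_{Q\mu=0}\beta(\mu)>0$ and $\sup_{|Q\mu|\ge s}\beta(\mu)\to0$ as $s\to\infty$.
- A *consistent significance filter* has $\sup_{Q\mu=0}\beta(\mu)<1$ and $\inf_{|Q\mu|\ge s}\beta(\mu)\to1$.

**Coordinates.** The vector $T=Y-\Sigma B^{\mathsf T}Z$ is independent of $Z$, and $(Z,T)$ is a linear reparametrization of $Y$. Rotate $Z$ so that $\Lambda=[\Lambda_1,0]$, where $\Lambda_1$ has $q$ independent columns. Put
$$X=(\Lambda_1^{\mathsf T}\Lambda_1)^{-1}\Lambda_1^{\mathsf T}QY\in\mathbb R^q,\qquad X^\perp=QY-\Lambda_1X .$$
Since $QY=\Lambda Z+QT$,
$$X-Z_{1:q}\ \text{ and }\ X^\perp\ \text{ are functions of }T.\tag{1}$$

The check is *isotropic* if $\operatorname{rank}Q=q$ and $\Lambda_1^{\mathsf T}\Lambda_1$ is a multiple of the identity. In that case we rescale $Q$ to make the multiple one, so that $X^\perp=0$ and $|\mathbb EX|=|Q\mu|$. The case $Q=B$ is isotropic, as is every scalar check with $q=1$.

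## 4 REPORTING RULES

### 4.1 Core case: the Newtonian certificate

For $q\ge3$ and a cutoff $r>0$, use the gate
$$\varphi=\min\{1,(r/|X|)^{q-2}\}\,\mathbf 1\{|X^\perp|\le r\},\tag{2}$$
and issue the ordinary region. The average of this gate over a sphere of values of $Z$ cannot increase with the radius, wherever the sphere is centered. Reporting therefore favors small estimation errors, whatever $\theta$ is.

### 4.2 The optimal profile

Fix $q\ge1$, a margin ratio $\rho>1$, and a budget $E\ge0$. Put
$$v(r)=\frac{r^q-1}{q},\qquad G(r)=\int_1^r s^{1-q}ds,\qquad w=\int_1^\rho v(r)r^{1-q}dr,$$
and abbreviate $v=v(\rho)$ and $G=G(\rho)$.

For $E>0$, let $f_-$ be the regular radial solution of $4\Delta f=Ef$ on $\{|x|\le1\}\subset\mathbb R^q$. Let $f_+$ be the decaying radial solution on $\{|x|\ge\rho\}$. Each equals one on its boundary. In terms of modified Bessel functions,
$$a_-:=4f_-'(1)=2\sqrt E\,\frac{I_{q/2}(\sqrt E/2)}{I_{q/2-1}(\sqrt E/2)},\qquad a_+:=-4\rho^{q-1}f_+'(\rho)=2\sqrt E\,\rho^{q-1}\frac{K_{q/2}(\rho\sqrt E/2)}{K_{q/2-1}(\rho\sqrt E/2)}.$$
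At $E=0$ use the limits $f_-=1$, $f_+=(\rho/|x|)^{(q-2)_+}$, $a_-=0$, and $a_+=4(q-2)_+\rho^{q-2}$.

Define $\lambda\ge0$ by
$$2(\cosh\lambda-1)=G\,(a_-+Ev+a_+),\tag{3}$$
and set
$$\begin{aligned}D_{\rm cert}(E)&=\lambda+1-e^{-\lambda}+a_-G+Ew,\\ D_{\rm sig}(E)&=\lambda+1-e^{-\lambda}+a_+G+E(vG-w).\end{aligned}\tag{4}$$
These are the drops in log reporting probability that the budget $E$ buys.

With the upper sign for certificates and the lower sign for filters, put
$$\zeta_1=\frac{1-e^{\mp\lambda}}{G},\qquad \zeta(r)=\frac{\zeta_1}{1-\zeta_1G(r)},\qquad \Psi(r)=a_-+\zeta_1+Ev(r).$$
The *profile* is a pair $(u,g)$, a log gate and a recentering field. With $r=|x|$,
$$u'(r)=\begin{cases}-\{\zeta(r)+\Psi(r)\}r^{1-q},&1<r<\rho,\\0,&\text{otherwise},\end{cases}\qquad g(x)=\begin{cases}2\nabla\log f_-,&r<1,\\ \Psi(r)r^{-q}x,&1<r<\rho,\\ 2\nabla\log f_+,&r>\rho.\end{cases}\tag{5}$$
The function $u$ is continuous and radial, with maximum zero.

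**Algorithm 1: reporting at margins $R$ and $\rho R$**

1. **Before responses.** Choose $E$ so that the relevant drop in (4) exceeds $\log(1/\alpha)$. Smooth the profile as in Appendix A.6.
2. **Decision.** Report with probability $\exp\{u(X/R)\}$.
3. **Inference.** Issue the ball of volume $\{1+E/(2R^2)\}V$ centered at $Z+R^{-1}g(X/R)$. The shift acts on the first $q$ coordinates.

## 5 THEORETICAL GUARANTEES

All proofs are in Appendix A. For the first result, regard $\varphi$ as a function of $(Z,T)$, and let $\Delta_z$ be the Laplacian in its first argument.

**Theorem 1 (Gates that need no correction).** *Fix $\gamma$ and a gate $\varphi$ that is not almost everywhere zero. The following are equivalent.*

*(i) For every $\sigma>0$, the ball of radius $\sigma c$ about $Z$ is valid under $Y\sim N(\mu,\sigma^2\Sigma)$.*

*(ii) $\Delta_z\varphi\le0$ in the sense of distributions.*

*If they hold, (i) holds at every confidence level. For $k\le2$, they hold only if $\varphi$ is almost everywhere a function of $T$.*

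Under spherical errors with all coefficients requested, $T$ is the residual vector. Theorem 1 thus gives the converse of CertifyPAR's residual lemma for $k\le2$, and shows that the converse fails for $k\ge3$. The next result fixes the noise scale and allows arbitrary confidence sets.

**Theorem 2 (Rank dichotomy).** *Fix $N,\Sigma,B,Q$, and $\gamma$ as in Section 3.*

*(a) If $q\in\{1,2\}$, no consistent certificate and no consistent significance filter is free.*

*(b) If $q=0$ or $q\ge3$, free procedures of both kinds exist. For any $\epsilon>0$, their reporting probabilities at $Q\mu=0$ can be made at least $1-\epsilon$ and at most $\epsilon$, respectively. The certificate issues the ordinary region, and the filter issues a recentered ball of the same radius.*

To quantify the loss, consider isotropic checks indexed by $R\to\infty$. Here $k,q,\gamma$, the ratio $\rho>1$, and the level $\alpha\in(0,1)$ are fixed, and $\operatorname{Cov}(X)$ is bounded. The sample size may vary with $R$. Impose one of two requirements:
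$$\text{certificate:}\quad\sup_{|Q\mu|\ge\rho R}\beta\le\alpha,\quad\inf_{|Q\mu|\le R}\beta\to1;\tag{6}$$
$$\text{filter:}\quad\sup_{|Q\mu|\le R}\beta\le\alpha,\quad\inf_{|Q\mu|\ge\rho R}\beta\to1.\tag{7}$$
Let $D$ be the corresponding function in (4). It is continuous, strictly increasing, and unbounded. Set $E^*=0$ if $D(0)\ge\log(1/\alpha)$, and otherwise let $E^*$ solve $D(E^*)=\log(1/\alpha)$.

**Theorem 3 (Optimal price).** *In this isotropic setting, under either (6) or (7):*

*(a) Every sequence of valid procedures satisfies $\liminf 2R^2(\Pi-1)\ge E^*$.*

*(b) Algorithm 1, with $E\downarrow E^*$ sufficiently slowly, is valid for all large $R$, meets the requirement, and has $2R^2(\Pi-1)\to E^*$.*

*(c) If $D(0)>\log(1/\alpha)$, which forces $q\ge3$, the requirement is met by procedures that are free for all large $R$.*

The constant $E^*$ does not depend on the confidence level, or on $k$ except through $q$.

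**The boundary of free selection.** For $q\ge3$ and $E=0$,
$$\cosh\lambda=2\rho^{q-2}-1,\qquad D_{\rm cert}(0)=\lambda+1-e^{-\lambda},\qquad D_{\rm sig}(0)=\lambda+e^\lambda-1 .$$
At $\alpha=0.05$, the boundary is $\rho^{q-2}\approx2.605$ for certificates and $\rho^{q-2}\approx1.316$ for filters. Above it, selection is eventually free. Below it, no procedure is free for large $R$.

**Corollary 4 (Complete reporting patterns).** *Suppose independent groups run separate, independently randomized procedures, valid at levels $1-\gamma_j$. Conditional on any complete reporting pattern of positive probability, the probability of any miss is at most the sum of $\gamma_j$ over the reported groups. For gates satisfying Theorem 1, the levels may be any prespecified function of the pattern.*

## 6 COMPARISONS

The numbers in this section are rounded evaluations of (3)–(4) and Proposition 6. No simulations are used.

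**Heteroskedastic cells.** Consider two cells with the same nonsingular $d\times d$ Gram matrix and independent errors of known variances $\sigma_1^2\ne\sigma_2^2$. Request all $d$ pooled least-squares coefficients. Let $H$ be the cellwise least-squares projector minus the pooled one, so that $H\mu$ measures disagreement between the cells. Put
$$\bar\sigma^2=\frac{\sigma_1^2+\sigma_2^2}2,\qquad\varrho=\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2},\qquad\eta_H=\frac{|H\mu|}{\bar\sigma\sqrt N}.$$

**Corollary 5.** *For $Q=H$, a free consistent certificate exists if and only if $d\ge3$. Now fix $d$, the variances, and margins $0<\tau^-<\tau$. Require level $\alpha$ on $\eta_H\ge\tau$ and power tending to one on $\eta_H\le\tau^-$. As $N\to\infty$, the optimal price is*
$$1+\frac{\varrho^2E^*}{2N(\tau^-)^2}+o(1/N),$$
*where $E^*$ is computed for certificates with $q=d$ and $\rho=\tau/\tau^-$.*

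The design in Proposition 29 of Anonymous (2026) has $d=2$, so no consistent certificate repairs it for free. With one more regressor, the gate (2) does. That paper's benchmark margins give $\rho=3.75$, which at $\alpha=0.05$ lies in the free region for every $d\ge3$.

**Fission and thinning.** Take $Q=B$. Fission with fraction $f$ gives independent $N(\sqrt f\theta,I)$ and $N(\sqrt{1-f}\,\theta,I)$ copies. It gates on the first and builds a ball of radius $c/\sqrt{1-f}$ from the second. Write $z_p=\Phi^{-1}(p)$.

**Proposition 6.** *(a) At margins $R$ and $\rho R$, fission with level $\alpha$ and power $p>\alpha$ has*
$$2R^2(\Pi-1)\ge k(z_{1-\alpha}+z_p)^2/(\rho-1)^2 .$$

*(b) Let $k\to\infty$, and certify $|\theta|^2<s\sqrt{2k}$ at level $\alpha$, for fixed $s>0$. The free gate (2), calibrated to this level, has power at $\theta=0$ tending to $\Phi(s-z_{1-\alpha})$. No level-$\alpha$ test has larger limiting power. Fission attains this limit only if its radius divided by $c$ tends to infinity.*

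For a certificate with $k=1$, $\rho=3.75$, and $\alpha=0.05$, the bound in (a) is $0.82$ at 80% power and diverges as the power tends to one. The optimal constant, with power tending to one, is $E^*\approx0.10$. The standard carved interval does not close this gap in the worst case: its length tends to the fission length far from a bounded selection set (Kivaranovic & Leeb, 2020, Theorem 1).

## 7 CONCLUSION

Independence is not the only route to conditional inference without loss. In a Gaussian model with known covariance, a consistent check can be free exactly when its dependence on the estimates has rank zero or at least three.

Several limits remain. Covariance of unknown shape is not covered. The free guarantees are joint: by Theorem 2, an interval for a single coefficient correlated with a consistent check always pays. Theorem 3 is asymptotic and needs isotropy. It gives no numerical threshold for $R$, and does not decide exact freeness on the boundary $D(0)=\log(1/\alpha)$.

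## A PROOFS

We first prove Theorem 1. Three lemmas then supply a bound on all confidence sets, two local expansions, and the properties of the profile. Theorems 3 and 2 follow in that order.

### A.1 Notation

Let $n$ and $n_q$ be the standard normal densities on $\mathbb R^k$ and $\mathbb R^q$. Functions and vector fields on $\mathbb R^q$ are extended to $\mathbb R^k$ through the first $q$ coordinates. Let $\mathbb B=\{|t|\le c\}$, let $b$ be the value of $n$ on $\partial\mathbb B$, and put
$$\kappa=bV/2,\qquad\chi=\{\mathbf 1_{\mathbb B}-(1-\gamma)\}\,n .$$
The divergence theorem gives $\int_{\mathbb B}(|t|^2-k)n=\int_{\mathbb B}\Delta n=-kbV$. By symmetry,
$$\int\chi=0,\qquad\int t\,\chi=0,\qquad\int tt^{\mathsf T}\chi=-2\kappa I.\tag{8}$$

For a density $p$, let $J(p)=\int(p-b)_+$, so that $J(n)=1-\gamma-bV$. If $\|p-n\|_\infty=\delta\le b/2$, then
$$J(p)-J(n)=\int_{\mathbb B}p-(1-\gamma)+O(\delta^2).\tag{9}$$
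Indeed, $J(p)-\int_{\mathbb B}(p-b)$ is the integral of $|p-b|$ over the set where $p-b$ and $n-b$ have opposite signs. There $|p-b|\le\delta$ and $|n-b|\le\delta$, and the second condition defines a set of volume $O(\delta)$.

### A.2 Proof of Theorem 1

Assume (ii), first for smooth $\varphi$. Given $T$ and $|Z-\theta|=s$, the reporting probability is a spherical mean of a superharmonic function, so it is nonincreasing in $s$. The coverage indicator is also nonincreasing in $s$, and $|Z-\theta|$ is independent of $T$. Two nonincreasing functions of one variable are nonnegatively correlated. Hence, at every level,
$$\mathbb P(\text{cover, report})\ge(1-\gamma)\,\mathbb P(\text{report}).$$
For general $\varphi$, apply this to its mollifications and use dominated convergence.

Assume (i), and let $P_0$ be the centered law of $T$ at $\sigma=1$. For all $\theta$ and all means $\nu$ of $T$,
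$$\iint\varphi(\theta+\sigma t,\nu+\sigma s)\,\chi(t)\,dt\,P_0(ds)\ge0 .$$
Integrate against a smooth, compactly supported $\eta(\theta,\nu)\ge0$, and move the translations onto $\eta$. By (8) and Taylor's theorem,
$$\sigma^{-2}\iint\eta(\cdot-\sigma t,\cdot-\sigma s)\,\chi(t)\,dt\,P_0(ds)\to-\kappa\Delta_z\eta\quad\text{in }L^1\text{ as }\sigma\to0.$$
Thus $\int\varphi\,\Delta_z\eta\le0$, which is (ii).

Bounded superharmonic functions on $\mathbb R$ and $\mathbb R^2$ are constant. Applying this to the mollifications proves the last claim. ∎

### A.3 A bound on all confidence sets

For lower bounds, restrict to the means $\mu=\Sigma B^{\mathsf T}\theta$. Then $B\mu=\theta$, $Q\mu=\Lambda\theta$, and the law of $T$ does not depend on $\theta$. Any procedure becomes a randomized procedure based on $Z$, with a gate $\varphi(z)$. Write $\theta=(x,y)\in\mathbb R^q\times\mathbb R^{k-q}$, so that $Q\mu=\Lambda_1x$.

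For a positive function $\pi$ on $\mathbb R^q$, define
$$m=\pi*n_q,\qquad p_x(t)=\pi(x+t_{1:q})\,n(t)/m(x),\qquad\Gamma_\pi(x)=m(x)\{J(p_x)-J(n)\}.$$
Thus $\Gamma_\pi(x)=\mathcal G(\pi(x+\cdot)n)$, where $\mathcal G(F)=\|F\|_1\{J(F/\|F\|_1)-J(n)\}$. Since $J$ is 1-Lipschitz in $L^1$ and takes values in $[0,1]$,
$$|\mathcal G(F)-\mathcal G(F')|\le3\|F-F'\|_1.\tag{10}$$

**Lemma 7.** *For a valid procedure with $\Pi<\infty$, there is a function $\bar\varphi:\mathbb R^q\to[0,1]$ with two properties. First, $\bar\beta=\bar\varphi*n_q$ satisfies $\inf_y\beta(x,y)\le\bar\beta(x)\le\sup_y\beta(x,y)$. Second, for every positive integrable $\pi$,*
$$\int\bar\varphi\,\{\Gamma_\pi+2\kappa(\Pi-1)m\}\,dx\ge0.\tag{11}$$

*Proof.* Let $\psi(z,t)=\mathbb P(t\in C\mid Z=z,\text{report})$. For each $\theta$, subtract $b$ times the volume constraint from the coverage constraint:
$$\int\varphi(z)n(z-\theta)\Big\{\psi(z,\theta)-(1-\gamma)-b\int\psi(z,t)\,dt+b\Pi V\Big\}dz\ge0 .$$
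Integrate against a positive integrable prior $\tilde\pi$ on $\mathbb R^k$. For the posterior density $p$ we have $\int\psi(z,\cdot)(p-b)\le J(p)$. Therefore
$$\int\varphi(z)\big\{\mathcal G(\tilde\pi(z+\cdot)n)+2\kappa(\Pi-1)(\tilde\pi*n)(z)\big\}dz\ge0 .$$
If $q=k$, take $\bar\varphi=\varphi$.

Otherwise take $\tilde\pi(x,y)=\pi(x)\nu_L(y)$, where $\nu_L$ is the $N(0,L^2I)$ density. For each shift $s$, $\|\nu_L(\cdot+s)-\nu_L\|_1\to0$ as $L\to\infty$. By (10), the left side above is then
$$\int\varphi_L\{\Gamma_\pi+2\kappa(\Pi-1)m\}\,dx+o(1),\qquad\varphi_L(x)=\int\varphi(x,y)\nu_L(y)\,dy.$$
Let $\bar\varphi$ be a weak-* subsequential limit of $\varphi_L$. Since $|\Gamma_\pi|\le m\in L^1$, inequality (11) follows. The same shift estimate gives $(\varphi_L*n_q)(x)-\int\beta(x,y)\nu_L(y)\,dy\to0$, which proves the first property. ∎

### A.4 Two expansions

A *scale* is a function $\omega:\mathbb R^q\to(0,1]$ with $1/\omega$ 1-Lipschitz. It satisfies $\omega(x+t)\le\omega(x)(1+|t|)$. We use $\omega=1/R$ and $\omega=(R^2+|x|^2)^{-1/2}$. A smooth vector field $F$ is *$K$-regular* if $|\nabla^jF|\le K\omega^{j+1}$ for $j=0,1,2$. Define
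$$\mathcal E(u,g)=\operatorname{div}(\nabla u+2g)+|\nabla u+g|^2 .$$
This expression is convex in $(u,g)$.

**Lemma 8.** *If $\sup\omega$ is sufficiently small in terms of $(k,\gamma,K)$, the following hold at every point, with constants depending only on $(k,\gamma,K)$.*

*(a) If $\pi=e^h$ and $\nabla h$ is $K$-regular, then $m=\pi\{1+O(\omega)\}$ and $\Gamma_\pi=m\{-\kappa\Delta h+O(\omega^3)\}$.*

*(b) Let $u\le0$, let $\nabla u$ and $g$ be $K$-regular, and let $0\le\epsilon\le K\inf\omega^2$. Under the gate $e^{u(Z)}$, the ball of volume $(1+\epsilon)V$ about $Z+g(Z)$ has conditional coverage*
$$1-\gamma+\kappa\{2\epsilon-\mathcal E(u,g)(\theta)\}+O(\omega(\theta)^3).$$

*Proof.* Evaluate $\omega$ at the point in question. Let $O_j$ denote a term bounded by $\omega^j$ times a fixed polynomial in $|t|$.

Suppose a density is proportional to $n(t)e^{L(t)}$, where $L(t)=O(1+|t|)$ and
$$L(t)=a\cdot t+t^{\mathsf T}Mt+O_3,\qquad a=O(\omega),\quad M=O(\omega^2).$$
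Put $M'=M+aa^{\mathsf T}/2$. Expanding the exponential and normalizing shows that the density equals
$$n(t)\{1+a\cdot t+t^{\mathsf T}M't-\operatorname{tr}M'+O(\omega^3e^{C_0|t|})\}\tag{12}$$
for a constant $C_0$. By (8), its mass on $\mathbb B$ is
$$1-\gamma-\kappa(|a|^2+2\operatorname{tr}M)+O(\omega^3).\tag{13}$$

(a) The estimate of $m$ follows from $|h(x+t)-h(x)|\le K|t|\min\{1,\omega(1+|t|)\}$. With $s=\nabla h(x)$, the translated density $p_x(t+s)$ has
$$L(t)=h(x+s+t)-h(x+s)-s\cdot t=\tfrac12t^{\mathsf T}\nabla^2h(x)\,t+O_3 .$$
Here $a=0$, so (12) places this density within $O(\omega^2)$ of $n$ in supremum norm. Since $J$ is translation invariant, (9) and (13) give the claim.

(b) Given a report, $s=Z-\theta$ has density proportional to $n(s)e^{u(\theta+s)}$. The map $s\mapsto t=s+g(\theta+s)$ is a diffeomorphism because $|\nabla g|\le1/2$. The density of $t$ is proportional to $ne^L$ with
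$$L(t)=t\cdot g(\theta+s)-\tfrac12|g(\theta+s)|^2+u(\theta+s)-u(\theta)-\log\det\{I+\nabla g(\theta+s)\}.$$
This is $O(1+|t|)$. Taylor's theorem gives
$$s=t-g(\theta)+O_2,\qquad g(\theta+s)=g(\theta)+\nabla g(\theta)\,t+O_3.$$
The second and last terms of $L$ are therefore constant up to $O_3$. After removing a constant, $L$ has the required form with $a=\nabla u+g$ and $M=\tfrac12\nabla^2u+\nabla g$, evaluated at $\theta$. Thus $|a|^2+2\operatorname{tr}M=\mathcal E(u,g)$, and (13) applies.

Enlarging the ball adds a shell of volume $\epsilon V$ on which the density is $b+O(\omega)$. This contributes $2\kappa\epsilon+O(\omega^3)$. ∎

### A.5 Properties of the profile

For a certificate, call $\{|x|\le1\}$ the *high side* and $\{|x|\ge\rho\}$ the *low side*. For a filter, exchange the names. The open annulus between them is the *gap*.

**Lemma 9.** *The function $D$ is continuous in $(E,\rho)$, and strictly increasing and unbounded in $E$. If $E>0$ or $q\ge3$, the profile has the following properties.*

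*(i) $\nabla u$ and $g$ are bounded, and $\mathcal E(u,g)=E$ in distributions.*

*(ii) $u$ is monotone in $r$. It equals $0$ on the high side and $-D$ on the low side.*

*(iii) Let $E>0$, and let $h$ be continuous and radial with $\nabla h=g$. Then $e^h$ is integrable. The measure $e^h(\Delta h-E)$ vanishes on the gap and is nonpositive on the low side. Its masses on the high and low sides are $M$ and $-e^DM$, for some $M>0$.*

*Proof.* Green's identity gives
$$a_-=\int_0^1(4f_-'^2+Ef_-^2)\,r^{q-1}dr,\qquad a_+=\int_\rho^\infty(4f_+'^2+Ef_+^2)\,r^{q-1}dr.\tag{14}$$
For $E>0$, each $f_\pm$ minimizes its integral given its boundary value, so $a_\pm$ are nondecreasing in $E$. Their Bessel formulas are continuous down to $E=0$. Since $0<w<vG$, the claims about $D$ follow from (3)–(4).

(i) Boundedness follows from (5), since $f_+'/f_+$ has a finite limit at infinity. Off the gap, $\mathcal E=4\Delta f_\pm/f_\pm=E$.

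In the gap, $\operatorname{div}g=E$ and $\nabla u+g=-\zeta r^{-q}x$. Because $\zeta'=\zeta^2r^{1-q}$,
$$\operatorname{div}(\nabla u+g)+|\nabla u+g|^2=0.$$
Adding the two identities gives $\mathcal E=E$.

It remains to check the interfaces. We have $\zeta(\rho)=e^{\pm\lambda}\zeta_1$, so (3) gives $\zeta(\rho)-\zeta_1=a_-+Ev+a_+$. Hence
$$\Psi(1)-\zeta(1)=a_-,\qquad\Psi(\rho)-\zeta(\rho)=-a_+.\tag{15}$$
In the gap, the radial component of $\nabla u+2g$ is $(\Psi-\zeta)r^{1-q}$. By (15), this field is continuous across both spheres, so its divergence has no singular part.

(ii) For a certificate, $\zeta>0$ and $\Psi>0$. For a filter, $\zeta<0$ and $\Psi\le\Psi(\rho)<0$ by (15). This proves monotonicity. Integrating (5),
$$u(1)-u(\rho)=\pm\lambda+1-e^{\mp\lambda}+a_-G+Ew .$$
With the upper sign this is $D_{\rm cert}$. With the lower sign it is $-D_{\rm sig}$, by (3).

(iii) Off the gap, $e^h$ is proportional to $f_\pm^2$, so it is integrable. There $\Delta h-E=-(|g|^2+E)/2$. In the gap, $\Delta h=E$.

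At the boundary of the low side, $r^{q-1}h'$ jumps downward. For a certificate it goes from $\Psi(\rho)>0$ to $-a_+/2$. For a filter it goes from $a_-/2$ to $\Psi(1)<0$. This proves the sign claim.

For the masses, use
$$e^h(\Delta h-E)=\operatorname{div}(e^h\nabla h)-e^h(|\nabla h|^2+E).\tag{16}$$
By (14) and (15), the masses of $\{r\le1\}$ and $\{r\ge\rho\}$, divided by the area of the unit sphere, are $e^{h(1)}\zeta(1)$ and $-e^{h(\rho)}\zeta(\rho)$. In the gap, $(u+h)'=-\zeta'/\zeta$, so $e^{u+h}\zeta$ is constant. The stated ratio now follows from (ii). ∎

### A.6 Proof of Theorem 3

*Dilating* a pair by $\ell$ replaces it with $(u(x/\ell),\ell^{-1}g(x/\ell))$ and multiplies $\mathcal E$ by $\ell^{-2}$. By Jensen's inequality, mollification preserves a constant upper bound on $\mathcal E$. All mollifiers below are radial and compactly supported.

**Upper bound.** Fix $E>E^*$. Choose $\rho'\in(1,\rho)$ whose drop $D'$ at budget $E$ still exceeds $\log(1/\alpha)$. Choose $\ell>1$ with $\ell\rho'<\rho$. Dilate the $\rho'$-profile by $\ell$, then mollify at a small radius.

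The resulting pair has $\mathcal E\le E/\ell^2$, and $\nabla u$ and $g$ are bounded together with all their derivatives. Also $u=0$ within a fixed distance of the high side, and $u=-D'$ within a fixed distance of the low side.

Now dilate by $R$. Lemma 8(b), with $\omega=1/R$ and $\epsilon=E/(2R^2)$, gives conditional coverage at least
$$1-\gamma+\kappa E(1-\ell^{-2})R^{-2}-O(R^{-3}),$$
uniformly in $\theta$. This exceeds $1-\gamma$ for large $R$.

Algorithm 1 uses $X$ in place of $Z_{1:q}$. By (1), conditional on $T$ this is a translation of the problem just treated, so validity carries over. Since $\operatorname{Cov}(X)$ is bounded, $\beta\to1$ uniformly on the high side and $\beta\to e^{-D'}<\alpha$ uniformly on the low side.

Letting $E\downarrow E^*$ slowly gives $\limsup2R^2(\Pi-1)\le E^*$. Together with (a), this proves (b).

**Exact freeness.** Suppose $D(0)>\log(1/\alpha)$. Since $D(0)=0$ for $q\le2$, we have $q\ge3$. Repeat the construction with $E=0$, stopping before the dilation by $R$. The smooth pair has $\mathcal E\le0$, and $\nabla u$ is compactly supported. Outside a ball, $g$ is a mollification of $-2(q-2)x/|x|^2$.

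The James–Stein field $g_0=-x/(1+|x|^2)$ satisfies
$$\mathcal E(0,g_0)=\frac{-2q+5|x|^2/(1+|x|^2)}{1+|x|^2}\le-\frac1{1+|x|^2}.$$
Replace $(u,g)$ by $(1-\delta)(u,g)+\delta(0,g_0)$, with $\delta>0$ so small that $(1-\delta)D'>\log(1/\alpha)$. Then dilate by $R$.

For $\omega=(R^2+|x|^2)^{-1/2}$, the fields are $K$-regular with $K$ independent of $R$. Convexity gives $\mathcal E\le-\delta\omega^2$. Lemma 8(b) with $\epsilon=0$ gives coverage at least
$$1-\gamma+\kappa\delta\omega^2-O(\omega^3).$$
As $\omega\le1/R$, this is at least $1-\gamma$ at every $\theta$ once $R$ is large. The passage to $X$, the level, and the power are as before. This proves (c).

**Lower bound.** We may assume $\Pi<\infty$. For large $R$, the power requirement gives $\bar\varphi\ne0$. Apply Lemmas 7 and 8(a) with $h=-(1+|x|^2/L^2)^{1/2}$ and $\omega=1/L$. This gives $\Pi\ge1-O(L^{-2})$ for all large $L$. Hence $\Pi\ge1$, which settles the case $E^*=0$.

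Otherwise fix $0<E<E^*$. Choose $\rho'>\rho$ whose drop $D'$ at budget $E$ is still below $\log(1/\alpha)$. Choose $\ell<1$ with $\ell\rho'>\rho$, and put $E'=E/\ell^2$.

Take the function of Lemma 9(iii) for $\rho'$ and evaluate it at $x/\ell$. Its gap now contains $\{1\le|x|\le\rho\}$. Mollify it at radius $\delta$, call the result $h$, and set $F=e^h(\Delta h-E')$. For small $\delta$:

- $F=0$ on $\{1\le|x|\le\rho\}$;
- $F\le0$ on the low side;
- $F$ and $\nabla F$ are integrable.

As $\delta\to0$, identity (16) and dominated convergence show that the integrals of $F$ over the high and low sides tend to $M$ and $-e^{D'}M$, for some $M>0$. Since $\alpha e^{D'}<1$, we can fix $\delta$ so that
$$M_0:=\int_{\rm high}F+\alpha\int_{\rm low}F>0 .$$

Suppose $2R^2(\Pi-1)\le E'$ for arbitrarily large $R$. Insert $\pi=e^{h(x/R)}$ into (11), and apply Lemma 8(a) with $\omega=1/R$. This yields
$$\int\bar\varphi(x)F(x/R)\,dx\le O(R^{q-1}).$$
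Replacing $\bar\varphi$ by $\bar\beta=\bar\varphi*n_q$ changes the integral by $O(R^{q-1})$, because $\nabla F\in L^1$. But Lemma 7 and the requirement (6) or (7) give
$$\int\bar\beta(x)F(x/R)\,dx\ge R^q\{M_0-o(1)\}.$$
This is a contradiction. Hence $\liminf2R^2(\Pi-1)\ge E'>E$, and letting $E\uparrow E^*$ proves (a). ∎

### A.7 Proof of Theorem 2

**Part (a).** Let $q\in\{1,2\}$ and suppose the procedure is free. By (11), $\int\bar\varphi\,\Gamma_\pi\ge0$ for every positive integrable $\pi$.

*Step 1: approximate the flat prior.* For large $R$, put
$$s(x)=\log(1+|x|^2/R^2),\qquad A(s)=2(\sqrt{R^2+s^2}-R),\qquad h_R=-A(s(x)).$$
Then $e^{h_R}\le1$ is integrable and tends to one pointwise. The field $\nabla h_R$ is $K$-regular for $\omega=(R^2+|x|^2)^{-1/2}$, uniformly in $R$. By Lemma 8(a),
$$\|\Gamma_{e^{h_R}}\|_1=O\Big(\int e^{h_R}|\Delta h_R|+\int\omega^3\Big).$$
The second integral is $O(R^{q-3})$. For $q=1$, the first is $O(\int\omega^2)=O(1/R)$.

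For $q=2$, we have $\Delta s=4e^{-s}\omega^2$ and $|\nabla s|^2\le4\omega^2$. After angular integration, $\omega^2dx$ is a constant multiple of $ds$. Also
$$0\le A'\le2s/R,\qquad0\le A''\le2/R,\qquad A\ge\tfrac23\min(s^2/R,\,s).$$
So the first integral is at most a constant times
$$R^{-1}\int_0^\infty(se^{-s}+e^{-A(s)})\,ds=O(R^{-1/2}).$$
In both cases, $\|\Gamma_{e^{h_R}}\|_1\to0$.

*Step 2: perturb it.* Take $\eta\in C_c^\infty(\mathbb R^q)$, a small real $\epsilon$, and $\pi_R=(1+\epsilon\eta)e^{h_R}$. By (10), the difference $\Gamma_{\pi_R}-\Gamma_{e^{h_R}}$ is dominated by $3|\epsilon|\,|\eta|*n_q$ and converges pointwise to $\Gamma_{1+\epsilon\eta}$. Hence $\int\bar\varphi\,\Gamma_{1+\epsilon\eta}\ge0$.

Let $\chi_q$ be the marginal of $\chi$ on $\mathbb R^q$. By (9), $\Gamma_{1+\epsilon\eta}/\epsilon\to\eta*\chi_q$ as $\epsilon\to0$, and the quotient is dominated by $3|\eta|*n_q$. Both signs of $\epsilon$ are allowed, so $\int\bar\varphi\,(\eta*\chi_q)=0$ for every $\eta$. Since $\chi_q$ is even,
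$$\bar\varphi*\chi_q=0 .$$

*Step 3: solve the convolution equation.* The Fourier transform of $\chi_q$ is smooth, and by (8) it equals $\kappa|\xi|^2+O(|\xi|^4)$. It has no zero in some punctured ball about the origin. The Fourier transform of $\bar\varphi$ therefore vanishes there.

Choose a Schwartz probability density $S$, positive almost everywhere, whose Fourier transform is supported inside that ball. The normalized squared modulus of a suitable band-limited function will do. Then $\bar\varphi*S$ is bounded, and its Fourier transform is supported at the origin. It is thus a constant, and $\bar\beta*S$ is the same constant.

For a consistent certificate, $\bar\beta\to0$ at infinity, so the constant is zero. Then $\bar\varphi=0$ almost everywhere, contradicting $\bar\beta(0)\ge\inf_{Q\mu=0}\beta>0$.

For a consistent filter, the constant is one. Then $\bar\varphi=1$ almost everywhere, contradicting $\bar\beta(0)\le\sup_{Q\mu=0}\beta<1$.

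**Part (b).** If $q=0$, then $QY$ is independent of $Z$. Threshold $|QY|$ and issue the ordinary region.

Let $q\ge3$. The function $\min\{1,(r/|x|)^{q-2}\}$ is superharmonic on $\mathbb R^q$. By (1) and Theorem 1, the gate (2) is free. It tends to zero as $|QY|\to\infty$, so it is consistent. Its reporting probability at $Q\mu=0$ tends to one as $r\to\infty$.

For the filter, assume $\epsilon<1$ and choose $\rho$ with $D_{\rm sig}(0)>\log(2/\epsilon)$. Take the pair constructed for Theorem 3(c) at level $\epsilon/2$. Its validity conditional on $T$ used only (1), and not isotropy.

Use that procedure when $|X^\perp|\le r$. Otherwise, always report the ordinary region. The choice depends only on $T$, so the combined procedure is free. Its gate equals one for large $|QY|$, so it is consistent. For large $r$ and $R$, its reporting probability at $Q\mu=0$ is at most $\epsilon$. ∎

### A.8 Proofs of the remaining statements

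*Proof of Corollary 4.* By independence, a reported group has the same law given the complete pattern as given its own report. Apply a union bound. Gates satisfying Theorem 1 are valid at all levels, and a prespecified function of the pattern is constant once the pattern is fixed. ∎

*Proof of Corollary 5.* Let $Z_1,Z_2$ be the cellwise estimates multiplied by the square root of the common Gram matrix. They are independent, with covariances $\sigma_j^2I_d$. The whitened pooled estimate is $Z=(Z_1+Z_2)/(\sqrt2\,\bar\sigma)$. In an orthonormal basis of the range of $H$, the vector $HY$ is $(Z_1-Z_2)/\sqrt2$.

The covariance between these two vectors is $\varrho\bar\sigma I_d$, so the check is isotropic with $q=d$. After rescaling, $\operatorname{Cov}(X)=\varrho^{-2}I$ and $|\mathbb EX|=\sqrt N\eta_H/|\varrho|$. Apply Theorem 2, and Theorem 3 with $R=\sqrt N\tau^-/|\varrho|$. ∎

*Proof of Proposition 6.* (a) Apply the Neyman–Pearson lemma to two means on one ray, at radii $R$ and $\rho R$. It gives $\sqrt f(\rho-1)R\ge z_{1-\alpha}+z_p$. Also $\Pi=(1-f)^{-k/2}\ge1+kf/2$.

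(b) Mix uniformly over the sphere $|\theta|^2=s\sqrt{2k}$. The likelihood ratio of this mixture against $\theta=0$ increases in $|Z|$, so a hard threshold on $|Z|$ is most powerful. The statistic $(|Z|^2-k)/\sqrt{2k}$ tends to $N(0,1)$ at zero and to $N(s,1)$ on the sphere. The optimal limiting power is therefore $\Phi(s-z_{1-\alpha})$.

The gate (2) reports when $|Z|^2\le r^2U^{-2/(k-2)}$, for an independent uniform variable $U$. Its reporting probability decreases in $|\theta|$, so its level is attained on the sphere. If $r^2=k+O(\sqrt k)$, the random threshold is $r^2+O_{\mathbb P}(1)$. The perturbation is negligible on the scale $\sqrt k$, so the calibrated gate has the same limiting power as the hard threshold.

For fission, along any subsequence with $f\to f_0$, the same argument bounds the limiting power by $\Phi(f_0s-z_{1-\alpha})$. Attaining the optimum forces $f\to1$, and hence $(1-f)^{-1/2}\to\infty$. ∎
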